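# Contextual Restless Bandits with Arbitrary Markov Contexts: How Much Memory Do the Multipliers Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For contextual restless bandits (CRB) with $N$ arms, Chen and Hou showed that a relaxation with one Lagrange multiplier per context is within $\mathcal O(\sqrt N)$ of the optimum, provided that the arms are identical, the arms start in steady state, and the context is periodic. This paper removes all three restrictions and determines the cost of doing so. We let the multipliers depend on an $M$-state summary of the context history, produced by an entropy coder, and we convert the relaxed solution into a feasible policy. For every irreducible context chain, we find the exact exponent of $N$ in the number of multipliers needed to guarantee an $\mathcal O(\sqrt N)$ gap. It is proportional to a Rényi entropy rate of the chain. Over all chains of a given Shannon entropy rate, we determine the best attainable gap up to universal constants. In the original periodic setting, the worst-case gap for large $N$ has order $\sqrt N(1-\beta)^{-3/2}$, where $\beta$ is the discount factor.

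## I. Introduction

Restless bandits [2], [3] model the allocation of a limited budget among many arms, each of which is a Markov decision process (MDP). In applications such as demand response, all arms also react to a common environment, for instance the weather. The CRB model of Chen and Hou [1] represents this environment by an exogenous Markov chain, called the global context.

The method of [1] relaxes the budget so that it holds only on average within each context. The problem then separates across arms. The main theorem of [1] bounds the relaxation gap by $\mathcal O(\sqrt N)$ for identical arms with rational kernels, a steady-state start and a periodic context. A random context is harder to handle, because it moves all arms together and its effect does not average out as $N$ grows.

Without contexts, $\mathcal O(\sqrt N)$ gaps for discounted problems are proved in [4]–[6]. As noted in [7], those bounds grow at least quadratically in $1/(1-\beta)$. Faster rates in $N$ are known under further conditions [8], [9], again without a shared random context.

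The closest work is by Brown and Zhang [10], who allow a Markov signal. They show that their Lagrangian relaxation need not be asymptotically tight, whereas a dynamic fluid relaxation is. The latter imposes the budget conditionally on the whole signal history. Between these extremes, Barty et al. [11] condition the coupling constraint on a recursively updated information variable, and they identify the choice of that variable as the main difficulty. To our knowledge, the best trade-off between the size of this variable and the gap has not been determined.

*Our Contributions.* We determine this trade-off for CRB. Let $h$ be the entropy rate of the context. Let $\tau\le 1/(1-\beta)$ be the discounted time that an arm needs to forget its state, defined in (2).

1) We construct an $M$-state memory and a feasible policy, with an explicit guarantee for heterogeneous arms and arbitrary initial states (Theorem 1). This contains the theorem of [1]. For binary actions and an inequality budget, it also lowers the horizon exponent from $2$ to $3/2$.

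2) For every irreducible chain that is not a deterministic cycle, $N^{1/(2\kappa)+o(1)}$ multipliers give an $\mathcal O(\sqrt N)$ gap, where $\kappa$ is an explicit function of the chain and $\beta$. Every smaller exponent fails on some fixed finite arm model, whatever memory is used (Theorem 2).

3) Over all chains of entropy rate at most $h$, the worst-case gap of the best $M$-state memory has order
$$\frac1{1-\beta}\min\Big\{N,\ \sqrt{N\tau}+\frac{N\tau h}{\log(M+1)}\Big\},$$
with universal constants (Theorem 3).

Several tools are borrowed. The memory is a form of Duda's asymmetric numeral systems [12], and tilting a code to obtain a Rényi entropy goes back to Campbell [13]. Driving real arms by simulated ones is the idea of Follow-the-Virtual-Advice [14]. Scaling down a fractional solution is standard in randomized rounding [15]. The lower bounds adapt Rabin's probabilistic automaton [16], the Myhill–Nerode argument, and the one-way communication bound for the index function [17].

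Section II states the model. Section III develops the relaxation and the policy, and Section IV analyzes them. Section V concludes. The theorems are proved in the appendices.

*Notations.* We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$, and $\mathbb I(\cdot)$ for an indicator. The total variation distance is $\|p-q\|=\frac12\sum_s|p(s)-q(s)|$. A maximal coupling of $p$ and $q$ is one whose coordinates differ with probability $\|p-q\|$. Logarithms are natural.

## II. Problem Formulation

### A. Contextual Restless Bandits

The context $g_t$ is an irreducible Markov chain on a finite set $\mathcal G$, with kernel $G(g'|g)$. It starts from its stationary law $\varpi$ and is unaffected by the arms. We call $G$ *cyclic* if every context has a single successor. This is the periodic case of [1].

Arm $i\in[N]$ has a state $s_{i,t}$ in a finite set $\mathcal S$ and receives an action $a_{i,t}\in\{0,1\}$. It earns $r_{i,t}=R_i(g_t,s_{i,t},a_{i,t})\in[0,1]$. It then moves according to $P_i(\cdot|g_t,s_{i,t},a_{i,t})$, independently of the other arms and of future contexts. Given $g_0$, the initial states are independent with arbitrary laws $\mu_i(\cdot|g_0)$, so they may be deterministic.

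Policies may be randomized and may use all past and present observations. For integer budgets $C_g\ge0$ and $\beta\in(0,1)$, the problem is
$$(\textbf{Primal}):\quad V^N_{\rm Pri}=\max_\pi\ \mathbb E_\pi\Big[\sum_{t\ge0}\sum_{i=1}^N\beta^tr_{i,t}\Big]\quad\text{s.t.}\quad\sum_{i=1}^Na_{i,t}\le C_{g_t}\ \ \forall t.\tag{1}$$

### B. Model Parameters

The arms enter our bounds only through $N$ and
$$\rho=\max_{i,g,a,s,s'}\|P_i(\cdot|g,s,a)-P_i(\cdot|g,s',a)\|,\qquad \tau=\frac1{1-\beta\rho}.\tag{2}$$
We allow $\rho=1$, so no mixing is assumed.

For the context, let $Q_{\rm rev}(g|g')=\varpi(g)G(g'|g)/\varpi(g')$ be the reversed kernel, and set
$$h=\mathbb E\Big[\log\frac1{Q_{\rm rev}(g_0|g_1)}\Big],\qquad \eta=\sum_{g'}\varpi(g')\Big(1-\max_gQ_{\rm rev}(g|g')\Big).\tag{3}$$
By stationarity, $h$ is the entropy rate. The number $\eta$ is the least probability of error in guessing the previous context from the present one. Each vanishes exactly when $G$ is cyclic.

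In demand response, $\tau$ measures how long user fatigue persists, and $h$ measures how unpredictable the weather and prices are.

## III. Policy Design via Finite-Memory Relaxation

### A. Relaxation of the Primal Problem

An *$M$-state memory* is a process in $[M]$ of the form
$$z_0=1,\qquad z_t=\phi_t(z_{t-1},g_{t-1},g_t),$$
with arbitrary maps $\phi_t$. Given a clock length $K\in\{0,1,\dots,\infty\}$, the *label* at time $t$ is $u_t=(g_t,z_t,\min\{t,K\})$. We impose the budget on average within each label:
$$\begin{aligned}(\textbf{Relaxed}):\quad V^N_{\rm Rel}=\sup_\pi\ &\mathbb E_\pi\Big[\sum_{t\ge0}\sum_i\beta^tr_{i,t}\Big]\\ \text{s.t. }&\mathbb E_\pi\Big[\sum_{t\ge0}\beta^t\,\mathbb I(u_t=u)\Big(\sum_ia_{i,t}-C_{g_t}\Big)\Big]\le0\quad\forall u.\end{aligned}\tag{4}$$
Clearly $V^N_{\rm Rel}\ge V^N_{\rm Pri}$. The dual of (4) has one multiplier per label, hence at most $M|\mathcal G|(K+1)$ multipliers. The choice $(M,K)=(1,0)$ gives the relaxation of [1].

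### B. The Rank Memory

A *code kernel* is a family of probability vectors $Q(\cdot|g')$ on $\mathcal G$ such that $Q(g|g')>0$ whenever $G(g'|g)>0$.

For each $g'$, list the pairs $(g,z)$ with $Q(g|g')>0$ and $z\in\{1,2,\dots\}$ in increasing order of $z/Q(g|g')$, breaking ties in a fixed way. Let $y_t$ be the position of $(g_{t-1},z_{t-1})$ in the list of $g_t$. The *rank memory* is
$$z_t=\begin{cases}y_t,&y_t\le M,\\ 1,&y_t>M.\end{cases}\tag{5}$$
We call the event $y_t>M$ an *overflow*, and write
$$\Omega=\sum_{t\ge1}\beta^t\,\mathbb P(y_t>M).$$
Unless an overflow occurs, $(g_{t-1},z_{t-1})$ can be recovered from $(g_t,z_t)$. This property is what makes the relaxation accurate.

### C. Solution of the Relaxed Problem

For the rank memory and finite $K$, the labels form a finite Markov chain. Let $\tilde G$ be its kernel, $g(u)$ the context in label $u$, and $\nu(u)=\sum_t\beta^t\mathbb P(u_t=u)$. We discard labels with $\nu(u)=0$. Then (4) is the linear program
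$$\begin{aligned}\max_{x\ge0}\ &\sum_{i,u,s,a}x_i(u,s,a)R_i(g(u),s,a)\\ \text{s.t. }&\sum_ax_i(u,s,a)=\mathbb P(u_0=u)\,\mu_i(s|g(u))+\beta\sum_{v,s',a}x_i(v,s',a)\,\tilde G(u|v)\,P_i(s|g(v),s',a),\\ &\sum_{i,s}x_i(u,s,1)\le\nu(u)C_{g(u)}.\end{aligned}\tag{6}$$

To see this, note that the discounted occupation measures of any policy feasible for (4) satisfy (6). Conversely, summing the equality constraints over $s$ gives a linear system whose unique solution is $\nu$. Hence any feasible $x$ factors as
$$x_i(u,s,a)=\nu(u)\,m_i(s|u)\,\pi_i(a|u,s),$$
with probability vectors $m_i(\cdot|u)$ and $\pi_i(\cdot|u,s)$. Running $\pi_i$ on arm $i$ reproduces $x_i$, because the equality constraints have a unique solution once $\pi_i$ is fixed.

Fix an optimal $x$. Put $u_{-1}=*$, and define
$$f_i(\cdot|*,u)=\mu_i(\cdot|g(u)),\qquad f_i(\cdot|v,u)=\sum_{s,a}m_i(s|v)\pi_i(a|v,s)P_i(\cdot|g(v),s,a)\quad(v\ne *).$$
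Let $F(v,u)=\sum_{t\ge0}\beta^t\mathbb P(u_{t-1}=v,u_t=u)$. Since $\sum_vF(v,u)=\nu(u)$, the equality constraints read
$$\sum_vF(v,u)\big(f_i(\cdot|v,u)-m_i(\cdot|u)\big)=0,\tag{7}$$
where the sum includes $v=*$.

### D. Tracking Policy for the Primal Problem

The policy simulates a virtual copy $\hat s_{i,t}$ of each arm. It keeps the law of this copy equal to $m_i(\cdot|u_t)$ along every context path.

> **Algorithm 1: Tracking Policy for the CRB Problem**
>
> **Initialization.** Solve (6) and set $\delta=\min\{1,\sqrt{\tau/(2N)}\}$. *Enrol* each arm independently with probability $1-\delta$. Set $\tilde s_{i,0}=s_{i,0}$.
>
> **For** $t=0,1,2,\dots$, using independent randomness for different arms:
>
> 1. Observe $g_t$ and compute $u_t$.
> 2. Draw $\hat s_{i,t}$ from a maximal coupling of $f_i(\cdot|u_{t-1},u_t)$ and $m_i(\cdot|u_t)$, given that the first coordinate is $\tilde s_{i,t}$.
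> 3. Draw $\hat a_{i,t}\sim\pi_i(\cdot|u_t,\hat s_{i,t})$. Each enrolled arm with $\hat a_{i,t}=1$ requests activation.
> 4. Grant as many requests as $C_{g_t}$ allows. Leave all other arms passive.
> 5. Observe $s_{i,t+1}$. Draw $\tilde s_{i,t+1}$ from a maximal coupling of $P_i(\cdot|g_t,s_{i,t},a_{i,t})$ and $P_i(\cdot|g_t,\hat s_{i,t},\hat a_{i,t})$, given that the first coordinate is $s_{i,t+1}$.

This policy is feasible for (1). We denote its value by $V^N_{\rm Alg}$.

## IV. Asymptotic Optimality Analysis

### A. Performance Guarantee

We begin with the frequency of overflows. Suppose that $G$ is not cyclic. For $\theta\in[0,1]$, let $A_\theta(g,g')=(\beta G(g'|g))^\theta$ when $G(g'|g)>0$, and let $A_\theta(g,g')=0$ otherwise.

The spectral radius of $A_\theta$ is continuous and strictly decreasing in $\theta$. It exceeds $1$ at $\theta=0$ and equals $\beta$ at $\theta=1$. From now on, $\theta\in(0,1)$ is the unique value at which it equals $1$, and
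$$\kappa=\frac{1-\theta}{\theta}.\tag{8}$$
Let $\mathsf l$ and $\mathsf r$ be positive left and right Perron eigenvectors of $A_\theta$. Then $Q_{\rm tilt}(g|g')=\mathsf l(g)A_\theta(g,g')/\mathsf l(g')$ is a code kernel.

**Lemma 1.** *The rank memory has the following properties.*

*(a) If $Q=Q_{\rm rev}$, then $\Omega\le\dfrac{\beta h}{(1-\beta)\log(M+1)}$. If also $M=1$, then $\Omega=\dfrac{\beta\eta}{1-\beta}$.*

*(b) If $G$ is not cyclic and $Q=Q_{\rm tilt}$, then $\Omega\le cM^{-\kappa}$, where $c$ depends only on $G$ and $\beta$.*

*Proof.* In the list of $g'$, the number of pairs whose key is at most $b$ equals $\sum_g\lfloor bQ(g|g')\rfloor\le b$. Therefore
$$y_t\le z_{t-1}/Q(g_{t-1}|g_t).\tag{9}$$

(a) By (5) and (9),
$$\mathbb I(y_t>M)\log(M+1)\le\log z_{t-1}-\log z_t+\log\frac1{Q(g_{t-1}|g_t)}.$$
Since $z_0=1$, we have
$$\sum_{t\ge1}\beta^t(\log z_{t-1}-\log z_t)=-(1-\beta)\sum_{t\ge1}\beta^t\log z_t\le0.$$
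Taking discounted sums and expectations gives the bound. When $M=1$, an overflow occurs exactly when $g_{t-1}$ is not the first-listed predecessor of $g_t$. This has probability $\eta$.

(b) Put $\psi=\mathsf r/\mathsf l^{\kappa}$ and $\Psi_t=\psi(g_t)z_t^\kappa$. Because $1-\theta\kappa=\theta$,
$$\sum_{g':\,G(g'|g)>0}\beta G(g'|g)\,Q(g|g')^{-\kappa}\psi(g')=\mathsf l(g)^{-\kappa}\sum_{g'}A_\theta(g,g')\mathsf r(g')=\psi(g).$$
Together with (9), this gives $\beta\,\mathbb E[\psi(g_t)y_t^\kappa]\le\mathbb E[\Psi_{t-1}]$. On the other hand, (5) gives
$$\psi(g_t)y_t^\kappa\ge\Psi_t+\mathbb I(y_t>M)\big((M+1)^\kappa-1\big)\min\psi .$$
Multiplying by $\beta^t$, taking expectations and telescoping, we obtain $\Omega\,((M+1)^\kappa-1)\min\psi\le\max\psi$. Finally, $(M+1)^\kappa-1\ge(1-2^{-\kappa})M^\kappa$. ∎

For $(M,K)=(1,0)$, we say that the arms *start in steady state* if (4) is solved by stationary single-arm policies under which the law of each $(g_t,s_{i,t})$ does not depend on $t$. In that case Algorithm 1 uses this solution.

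**Theorem 1.** *For every CRB problem, every code kernel, every $M\ge1$ and every finite $K$, the rank memory satisfies*
$$V^N_{\rm Rel}\ \ge\ V^N_{\rm Pri}\ \ge\ V^N_{\rm Alg}\ \ge\ V^N_{\rm Rel}-\frac{\sqrt{2N\tau}}{1-\beta}-2N\tau\,(\Omega+\beta^K).\tag{10}$$
*If $(M,K)=(1,0)$ and the arms start in steady state, the term $\beta^K$ can be deleted.*

Appendix I contains the proof. Under the hypotheses of [1, Theorem 1], the chain is cyclic and the arms start in steady state. Lemma 1(a) then gives $\Omega=0$, so
$$V^N_{\rm Rel}-V^N_{\rm Pri}\le\sqrt{2N}\,(1-\beta)^{-3/2}.\tag{11}$$
This recovers that theorem without identical arms, rational kernels or proportional budgets.

For a general chain, $Q=Q_{\rm rev}$ and the inequality $(1-\beta)\beta^K\le1/(K+1)$ give
$$\frac{1-\beta}{N}\big(V^N_{\rm Rel}-V^N_{\rm Alg}\big)\le\sqrt{\frac{2\tau}N}+\frac{2\tau h}{\log(M+1)}+\frac{2\tau}{K+1}.$$
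If $\rho<1$, then $\tau\le1/(1-\rho)$. The last two terms can then be made arbitrarily small with a number of multipliers that is independent of $N$, $|\mathcal S|$ and $\beta$.

### B. Number of Multipliers for a Given Context Chain

Simulations in [1] suggested that periodicity might be dispensable. For the relaxation used there, it cannot be dropped for any chain.

**Proposition 1.** *Let $(M,K)=(1,0)$. For every $G$, there are identical arms with deterministic transitions and $\tau=1$, starting in steady state, such that for even $N$ and $C_g=N/2$,*
$$V^N_{\rm Rel}-V^N_{\rm Pri}\ge\frac{\beta\eta N}{4(1-\beta)}.$$

*Proof.* Take $\mathcal S=\mathcal G$, $s_{i,t+1}=g_t$ and $\mu_i=Q_{\rm rev}$. The law of $(g_t,s_{i,t})$ is then constant in $t$.

Sort the predecessors of $g$ by decreasing $Q_{\rm rev}(\cdot|g)$, and let $E_g$ consist of those in even positions. Their total probability $q_g$ satisfies
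$$\tfrac12\big(1-\max_sQ_{\rm rev}(s|g)\big)\le q_g\le\tfrac12.$$
Let $R(g,s,a)=a\,\mathbb I(s\in E_g)$. Activating every arm with $s\in E_g$ is feasible for (4) and collects all available reward. For $t\ge1$ all arms share one state, so a primal policy collects at most half of that reward. The gap is therefore at least $\frac{\beta}{1-\beta}\frac N2\sum_g\varpi(g)q_g$. ∎

By Theorem 1 and Lemma 1(a), the coefficient of $N$ is optimal for $\tau=1$ up to a factor of $8$. The next theorem determines how much memory restores the $\mathcal O(\sqrt N)$ gap.

**Theorem 2.** *Fix $\beta$ and a non-cyclic chain $G$, and let $\kappa$ be given by (8).*

*(a) Use the rank memory with $Q_{\rm tilt}$ and $K=\lceil\log N/(1-\beta)\rceil$. There is a constant $c=c(G,\beta)$ such that, for all $M$, all $N$, and all arms, budgets and initial laws,*
$$V^N_{\rm Rel}-V^N_{\rm Alg}\le c\,\big(\sqrt N+NM^{-\kappa}\big).$$

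*(b) For every $\varepsilon>0$, there are a constant $c'>0$ and one finite arm model with a rational kernel such that the following holds. For every even number $N$ of such arms with $C_g=N/2$, every $M$, every $M$-state memory and every $K\le\infty$,*
$$V^N_{\rm Rel}-V^N_{\rm Pri}\ge c'NM^{-\kappa-\varepsilon}.$$

Appendix II contains the proof. By (a), $\mathcal O(N^{1/(2\kappa)}\log N)$ multipliers give an $\mathcal O(\sqrt N)$ gap. A relaxation has at least as many labels as memory values in use, so by (b) no smaller exponent works for all arm models.

The exponent has an information-theoretic form. The Rényi entropy rate $h_\theta$ of the chain equals $(1-\theta)^{-1}$ times the logarithm of the spectral radius of $[G(g'|g)^\theta]$ [18]. Hence
$$\frac1{2\kappa}=\frac{h_\theta}{2\log(1/\beta)}.$$
For comparison, assigning a multiplier to every history until $\beta^t\le N^{-1/2}$ gives the same formula with $h_0\ge h_\theta$. The inequality is strict, for example, for independent contexts that are not uniform on their support.

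The simulations of [1] use six uniform independent contexts and $\beta=0.97$, for which $\kappa=\log(1/\beta)/\log6\approx0.017$. The small gap observed there is thus a property of the particular arm model.

### C. Optimality Uniformly over Context Chains

The constants in Theorem 2 depend on $G$ and $\beta$. Those in the next theorem are universal.

**Theorem 3.** *Fix $N\ge4$, $M\ge1$, $\bar h\ge0$, and $\beta,\rho$ with $\tau=1/(1-\beta\rho)\ge2$. Put*
$$\Phi=\frac1{1-\beta}\min\Big\{N,\ \sqrt{N\tau}+\frac{N\tau\bar h}{\log(M+1)}\Big\}.$$
*Consider the CRB problems with these $N,\beta,\rho$ and with $h\le\bar h$.*

*(a) For each such problem, the rank memory with $Q_{\rm rev}$ and $K=\lceil\log N/(1-\beta)\rceil$ satisfies $V^N_{\rm Rel}-V^N_{\rm Alg}\le4\Phi$.*

*(b) There is such a problem, with identical arms, for which every $M$-state memory and every $K\le\infty$ satisfy $V^N_{\rm Rel}-V^N_{\rm Pri}\ge c_0\Phi$. Here $c_0>0$ is a universal constant. For $\bar h=0$, the chain is cyclic and the arms start in steady state.*

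Appendix III contains the proof. Taking $\bar h=0$ and $\rho=1$ shows that (11) is sharp up to a universal factor whenever $\beta\ge1/2$ and $N\ge\max\{4,1/(1-\beta)\}$.

## V. Conclusion

The $\mathcal O(\sqrt N)$ guarantee for CRB extends to every irreducible context chain, heterogeneous arms and arbitrary initial states, once the multipliers remember enough of the context history. The amount of memory required is governed by the entropy of the chain, and the rank memory attains the optimal rates.

Our lower bounds concern relaxations of the form (4) and are not computational hardness results. The guarantees are for Algorithm 1, and we make no claim about the index policy of [1]. The hard chain in Theorem 3 depends on the parameters. We leave open the best rate in $M$ for one fixed chain under the average-reward criterion.

## Appendix I: Proof of Theorem 1

Only the last inequality of (10) needs proof. If $\tau\ge2N$, it follows from $V^N_{\rm Rel}\le N/(1-\beta)$. So assume that $\delta=\sqrt{\tau/(2N)}<1$. The proof has four steps.

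*Step 1): The virtual arms.* Condition on the whole context path and on the set of enrolled arms. We claim that at each time $t$:

- the $\tilde s_{i,t}$ are independent with laws $f_i(\cdot|u_{t-1},u_t)$;
- the $\hat s_{i,t}$ are independent with laws $m_i(\cdot|u_t)$.

The first statement holds at $t=0$. At any $t$ it implies the second, by line 2 of the algorithm. Now condition also on all states and actions up to time $t$. By line 5, the $\tilde s_{i,t+1}$ are independent with laws $P_i(\cdot|g_t,\hat s_{i,t},\hat a_{i,t})$. These laws involve only the virtual variables of arm $i$, so the first statement holds at $t+1$. This proves the claim.

Consequently, the virtual arms earn the relaxed value:
$$\mathbb E\Big[\sum_{t,i}\beta^tR_i(g_t,\hat s_{i,t},\hat a_{i,t})\Big]=\sum_{i,u,s,a}x_i(u,s,a)R_i(g(u),s,a)=V^N_{\rm Rel}.\tag{12}$$

*Step 2): Refused requests.* Let $X_t$ be the number of requests and let $C=C_{g_t}$. Given the context path, $X_t$ is a sum of independent Bernoulli variables. By the last constraint of (6), its conditional mean $\bar X$ is at most $(1-\delta)C$. Its conditional variance is therefore at most $C$.

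If $C=0$, then $X_t=0$. Otherwise, apply $(y-a)^+\le y^2/(4a)$ with $y=X_t-\bar X$ and $a=C-\bar X\ge\delta C$. In both cases,
$$\mathbb E[(X_t-C_{g_t})^+]\le\frac1{4\delta}.\tag{13}$$

*Step 3): Corrections.* Call arm $i$ *corrected* at time $t$ if $\hat s_{i,t}\ne\tilde s_{i,t}$, and let $e_t$ be the expected number of corrected arms. Put $\Delta_i(v,u)=\|f_i(\cdot|v,u)-m_i(\cdot|u)\|$. By Step 1,
$$\sum_t\beta^te_t=\sum_{i,u,v}F(v,u)\Delta_i(v,u).$$

We assign a parent $p(u)$ to each label $u=(g',z',k)$. Let $(g,z)$ be the pair in position $z'$ of the list of $g'$, and set
$$p(u)=\begin{cases}(g,z,K),&k=K,\\(g,z,k-1),&0<k<K,\\ *,&0=k<K.\end{cases}$$
Then $u_{t-1}=p(u_t)$, unless $t=K$ or an overflow occurs at time $t$.

By (7) and the triangle inequality,
$$F(p(u),u)\,\Delta_i(p(u),u)\le\sum_{v\ne p(u)}F(v,u)\Delta_i(v,u),$$
where the left side is read as zero if $p(u)$ is a discarded label. Summing over $i$ and $u$, and using $\Delta_i\le1$, we obtain
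$$\sum_t\beta^te_t\le2\sum_{i,t}\beta^t\,\mathbb E\big[\mathbb I(u_{t-1}\ne p(u_t))\,\Delta_i(u_{t-1},u_t)\big]\le2N(\Omega+\beta^K).\tag{14}$$
With a steady-state start, $m_i=\mu_i$. Hence $\Delta_i(*,u)=0$, and the term $t=K=0$ vanishes.

*Step 4): Reward loss.* Let $b_t$ be the expected number of enrolled arms with $s_{i,t}\ne\hat s_{i,t}$. An enrolled arm that is not refused takes its virtual action. For such an arm, $s_{i,t+1}\ne\tilde s_{i,t+1}$ has probability zero if $s_{i,t}=\hat s_{i,t}$, and probability at most $\rho$ otherwise. By (13),
$$b_0\le e_0,\qquad b_{t+1}\le\rho b_t+\frac1{4\delta}+e_{t+1}.$$
It follows that
$$\sum_t\beta^tb_t\le\tau\Big(\sum_t\beta^te_t+\frac{\beta}{4\delta(1-\beta)}\Big).$$

The real and virtual rewards of an arm agree unless the arm is not enrolled, is refused, or has $s_{i,t}\ne\hat s_{i,t}$. Hence (12) gives
$$V^N_{\rm Rel}-V^N_{\rm Alg}\le\sum_t\beta^t\Big(\delta N+\frac1{4\delta}+b_t\Big)\le\frac1{1-\beta}\Big(\delta N+\frac{1+\beta\tau}{4\delta}\Big)+\tau\sum_t\beta^te_t.$$
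Since $1+\beta\tau\le2\tau$, the last bracket is at most $\sqrt{2N\tau}$. Substituting (14) proves the theorem. ∎

## Appendix II: Proof of Theorem 2

Part (a) follows from Theorem 1 and Lemma 1(b), because $\tau\le1/(1-\beta)$ and $\beta^K\le1/N$.

For part (b), we build a finite arm whose state *distribution* records the context history. A memory that confuses two histories then allows the relaxed policy to move budget between them.

*Step 1): An alphabet.* Fix a context $g^\circ$ and an integer $d\ge2$. A *word* is a possible path $(g_1,\dots,g_k)$ following $g_0=g^\circ$. Its *weight* is $w=\prod_j\beta G(g_j|g_{j-1})$. Let $q$ be the least positive entry of $\beta G$, and set
$$c_1=\frac{\min\mathsf r}{\max\mathsf r},\qquad \zeta=(c_12^{-d-1})^{1/\theta}<1.$$

Stop each path when its weight first becomes at most $\zeta$. The stopped words form a finite prefix-free set $\mathcal C$, and their weights lie in $(q\zeta,\zeta]$. The matrix $A_\theta(g,g')\mathsf r(g')/\mathsf r(g)$ is stochastic and has the same support as $G$. Since every path is stopped,
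$$\sum_{\text{words in }\mathcal C}w^\theta\,\frac{\mathsf r(\text{last context})}{\mathsf r(g^\circ)}=1.$$
Hence $|\mathcal C|\ge c_1\zeta^{-\theta}=2^{d+1}$.

Extend each word by at most $|\mathcal G|-1$ steps so that it ends at $g^\circ$. The extended words are distinct and still prefix-free. Their weights multiply under concatenation, and each weight is at least
$$\omega:=q^{|\mathcal G|}\zeta=c_22^{-d/\theta},$$
where $c_2\in(0,1)$ does not depend on $d$.

Select $2^d+d$ extended words and call them *letters*. Identify $2^d$ of them with the *data letters* $b\in\{0,1\}^d$, and name the others *markers* $\#_1,\dots,\#_d$. Let $\Lambda$ be the greatest length of a letter. Let $\operatorname{val}(b)\in\{0,\dots,2^d-1\}$ be the binary value of $b$.

*Step 2): The arm.* The arm checks that $g_0=g^\circ$ and parses the later contexts into letters, storing only the unfinished letter. It also stores whether a marker has appeared, a vector $\xi\in\{0,1\}^d$, a bit $\upsilon$ and a coin $\chi$. Initially $\xi=0$ and $\upsilon=0$, and $\chi$ is an independent fair bit. Actions do not affect the transitions, which are as follows.

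- Before the first marker, a data letter $b$ replaces $\xi$ by $b$ with probability $1/2$.
- After the first marker, a data letter $b$ leaves $\upsilon$ unchanged with probability $2^{-d}$, sets it to $1$ with probability $2^{-d}\operatorname{val}(b)$, and sets it to $0$ otherwise.
- When the current context completes the second marker, say $\#_j$, the arm is *ready* if $(\chi,\xi_j)=(0,1)$ or $(\chi,\upsilon)=(1,0)$. It is not ready at any other time.
- After the second marker, or if the initial check or the parsing fails, the arm enters an absorbing state.

Readiness is a function of the current context and state. The reward is $a\,\mathbb I(\text{ready})$. This model is finite, has a rational kernel, and depends on neither $M$ nor $N$.

For a history $H=(g_0,\dots,g_t)$, let $W(H)=\beta^t\mathbb P(H)$. Let $p(H)$ be the probability, given $H$, that an arm is ready at time $t$. For histories of the form
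$$H=g^\circ\,b^1\cdots b^n\,\#_j\,\bar b^1\cdots\bar b^{n'}\,\#_j,\tag{15}$$
the rules above give $p(H)=\frac12+\frac12(\alpha_j-\gamma)$, where
$$\alpha_j=\sum_{k=1}^n2^{-(n-k+1)}b^k_j,\qquad \gamma=\sum_{k=1}^{n'}2^{-d(n'-k+1)}\operatorname{val}(\bar b^k).$$
The vector $(\alpha_1,\dots,\alpha_d)$ determines the string $b^1\cdots b^n$. The number $\gamma$ can be any multiple of $2^{-dn'}$ in $[0,1)$.

*Step 3): Confused pairs.* Fix an $M$-state memory. Let $n$ be the least positive integer with $2^{(d-1)n}\ge\Lambda M$. Since $2^n\ge2n$,
$$2^{dn}\ge2n\Lambda M,\qquad 2^{(d-1)n}\le2^{d-1}\Lambda M.\tag{16}$$
Classify the $2^{dn}$ histories $g^\circ b^1\cdots b^n$ by their final time and final memory value. There are at most $n\Lambda M$ classes. We can therefore form at least $(2^{dn}-n\Lambda M)/2\ge2^{dn-2}$ disjoint pairs, each lying within one class.

For each pair, choose $j$ and order the two members so that their vectors satisfy $\alpha_j\ge\alpha'_j+2^{-n}$. Let $n'=\lceil(n+1)/d\rceil\le n/d+1$. Extend both members by the same suffix, as in (15), with $\gamma=\alpha'_j+2^{-n-1}$.

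The resulting histories $H$ and $H'$ end at the same time with the same label. With $\Delta=2^{-n-2}$ and $W_*=\varpi(g^\circ)\,\omega^{n+n'+2}$, they satisfy
$$p(H)\ge\tfrac12+\Delta,\qquad p(H')=\tfrac12-\Delta,\qquad W(H),\,W(H')\ge W_*.$$
Because the letters are prefix-free, all these histories are distinct.

*Step 4): Moving the budget.* Every primal policy earns at most
$$V_0=N\sum_HW(H)\min\{p(H),\tfrac12\},$$
where the sum is over all finite histories. A relaxed policy attains $V_0$ by activating each ready arm with probability $\min\{1,1/(2p(H))\}$.

Modify this policy by raising the expected number of activations at the first member $H$ of each pair by $N\Delta W_*/W(H)$. This is possible because the increase is at most $N\Delta$. The policy remains feasible for (4), since the partner $H'$ has the same label and leaves at least $N\Delta W_*$ of discounted budget unused. Each pair gains $N\Delta W_*$, so
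$$V^N_{\rm Rel}-V^N_{\rm Pri}\ge2^{dn-2}N\Delta W_*\ge\frac{N\varpi(g^\circ)\omega^3}{16}\big(2^{d-1}\omega^{1+1/d}\big)^n.$$

Moreover,
$$2^{d-1}\omega^{1+1/d}\ge c_2^2\,2^{d-1-(d+1)/\theta}=2^{-d\kappa-c_3},$$
where $c_3>0$ does not depend on $d$. By (16), the gap is at least $c'NM^{-(d\kappa+c_3)/(d-1)}$, where $c'>0$ depends only on $G$, $\beta$ and $d$. For large $d$, we have $(d\kappa+c_3)/(d-1)\le\kappa+\varepsilon$. ∎

## Appendix III: Proof of Theorem 3

For part (a), note that $2N\tau\beta^K\le2\tau\le2\sqrt{N\tau}/(1-\beta)$. The claim follows from Theorem 1, Lemma 1(a) and $V^N_{\rm Rel}\le N/(1-\beta)$.

For part (b), we use $\min\{N,a+b\}\le2\max\{\min\{N,a\},\min\{N,b\}\}$. It thus suffices to give one instance for each of the two terms.

*Step 1): A common template.* The context contains a phase that cycles through $0,\dots,T-1$. An arm is *on*, *off*, or holds data, and it earns $1$ exactly when it is on. Some data states are declared *ready* in some contexts.

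In phase $0$, the next state is off or a data state, and its law does not depend on the current state or action. In every other phase, the arm turns off with probability $1-\rho$. With the remaining probability:

- an arm that is on or off stays so;
- a ready arm turns on if it is activated, and turns off otherwise;
- any other data state is updated by a rule that does not depend on the action.

The coefficient in (2) equals $\rho$, and the policy has no influence on which arms are ready.

Activating a ready arm at time $t$ in phase $j\ge1$ has expected discounted value $\beta^tw_j$, where $w_j=\sum_{k=1}^{T-j}(\beta\rho)^k$. Up to a constant that does not depend on the policy, the objective is the expected sum of these values. Since $\beta\rho=1-1/\tau\ge1/2$,
$$w_j\ge\tfrac\tau2(1-e^{-1})\ge\tfrac\tau4\ \ \text{if }T-j\ge\tau,\qquad \min\{\beta^k,\rho^k\}\ge\tfrac12\ \ \text{for integers }0\le k\le\tfrac\tau2.\tag{17}$$

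*Step 2): The term $\sqrt{N\tau}$.* Let the context be the phase alone, so that $h=0$. Set
$$\ell=\lfloor\min\{\tau,N\}/2\rfloor,\qquad C_g\equiv C=\lfloor N/(2\ell)\rfloor,\qquad T=\ell+\lceil\tau\rceil\le2\tau.$$
In phase $0$, each arm draws ticket $j\in[\ell]$ with probability $C/(N\rho^{j-1})$, and otherwise turns off. By (17), these probabilities sum to at most $1$. A surviving arm keeps ticket $j$ until phase $j$, when it is ready.

Given $g_0$, start the arms independently from the steady state of the policy that activates every ready arm. In each phase $j\in[\ell]$, the number $Y$ of ready arms is then $\mathrm{Bin}(N,C/N)$. This policy is therefore feasible for (4) under every memory. It is optimal because it misses no ready arm. A primal policy misses at least $(Y-C)^+$ ready arms.

The variance $\sigma^2$ of $Y$ is at least $C/2\ge1/2$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Y-C|\ge\sigma/\sqrt5$, so
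$$\mathbb E(Y-C)^+=\tfrac12\,\mathbb E|Y-C|\ge\sqrt C/7.$$
Using $C\ge N/(4\ell)$ and $\ell\ge\min\{\tau,N\}/4$, we obtain
$$V^N_{\rm Rel}-V^N_{\rm Pri}\ge\frac1{1-\beta}\cdot\frac\ell T\cdot\frac\tau4\cdot\frac{\sqrt C}7\ge\frac{\min\{N,\sqrt{N\tau}\}}{224(1-\beta)}.$$
This also settles the case $\bar h=0$.

*Step 3): The entropy term.* Let $\bar h>0$, and set
$$k_0=\lceil8\log(M+1)\rceil,\qquad \ell=\min\{k_0,\lfloor\tau/2\rfloor\},\qquad k=\ell\lceil k_0/\ell\rceil,$$
$$T=\max\{\ell+1+\lceil\tau\rceil,\ \lceil2k/\bar h\rceil\},\qquad C_g\equiv C=\lfloor N/4\rfloor\ge N/8.$$
Then $k_0\le k\le2k_0\le19\log(M+1)$, and $T\le\max\{3\tau,\ 57\log(M+1)/\bar h\}$.

In each of the phases $0,\dots,\ell-1$, the context shows $k/\ell$ fresh fair bits. Together they form a string $X\in\{0,1\}^k$. In phase $\ell+1$, it shows a fresh uniform index $J\in[k]$. In all other phases it shows only the phase. This chain is irreducible, and
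$$h=\frac{k\log2+\log k}{T}\le\frac{2k}T\le\bar h.$$

The arms start off. From each phase $0$ onward they record the bits shown. An arm that still holds $X$ in phase $\ell+1$ is ready if $X_J=1$, and otherwise turns off. Given the contexts, an arm holds $X$ in that phase with probability $\rho^\ell\ge1/2$.

Fix $t\ge\ell+1$, since no arm is ready earlier, and condition on the phase at time $t$ being $\ell+1$. A primal policy activates at most $C\,\mathbb I(X_J=1)$ ready arms, hence at most $C/2$ in expectation.

Let $Z=z_{t-1}$ and $q=\mathbb P(X_J=1\mid Z,J)$. The index $J$ is independent of $(X,Z)$, and the bits of $X$ are independent. Writing $I$ for mutual information, Pinsker's inequality gives
$$2\,\mathbb E\big[(q-\tfrac12)^2\big]\le\frac1k\sum_{j=1}^kI(X_j;Z)\le\frac{I(X;Z)}k\le\frac{\log M}k\le\frac18.$$
Thus $\mathbb E|q-\frac12|\le\frac14$.

Consider the policy that activates each ready arm with probability $C\min\{2,1/q\}/(N\rho^\ell)$, which is at most $1$. Given $(Z,J)$, its expected number of activations is $C\min\{2q,1\}\le C$. The context at time $t-1$ shows only the phase, so the label $u_t$ is a function of $(Z,J)$. Using this rule at every such $t$, and activating no other arms, is therefore feasible for (4).

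Since $\mathbb E[q]=\frac12$, the expected number of ready arms that this policy activates is
$$C\,\mathbb E[\min\{2q,1\}]=C\big(1-\mathbb E|q-\tfrac12|\big)\ge\tfrac34C.$$
This exceeds the primal bound by $C/4$. The phase $\ell+1$ has probability $1/T$, and $\beta^{\ell+1}\ge1/4$ by (17). Summing over $t\ge\ell+1$ yields
$$V^N_{\rm Rel}-V^N_{\rm Pri}\ge\frac{\beta^{\ell+1}}{1-\beta}\cdot\frac1T\cdot\frac\tau4\cdot\frac C4\ge\frac{N\tau}{512\,T(1-\beta)}.$$
By the bound on $T$, this is at least a universal constant times $\frac1{1-\beta}\min\{N,\ N\tau\bar h/\log(M+1)\}$. Together with Step 2, this proves part (b). ∎
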